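# A Power Law for Prediction Errors, Regret and Welfare in Multi-agent Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In prediction-aware learning, agents play a time-varying game using private forecasts of its state. The existing regret bound is at least the number $L$ of mispredicted rounds, so it gives no convergence when errors occur at a constant rate. We determine the social cost of doing better. Suppose the agents try to follow a strict correlated equilibrium of the predicted game, while keeping their swap regret against policies of their own information below $R\ll L$. We give an uncoupled algorithm with a shared random seed that leaves the equilibrium in about $L\,(L/R)^{\alpha^\star}$ rounds on any sequence of states, where the finite exponent $\alpha^\star$ depends only on incentives. No dynamics achieve a smaller exponent in any binary-action game with strategic complementarities. With regret $\widetilde O(\sqrt T)$, coordination in these games therefore survives $T^{(2+\alpha^\star)/(2+2\alpha^\star)+o(1)}$ errors and no more. We compute $\alpha^\star$ for weakest-link incentives, and show that one public bit per round reduces the exponent to zero. Finally, in every finite game and for every error rate, a variant of the algorithm attains the best long-run social cost that no-regret agents can guarantee.

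## 1 Introduction.

Uncoupled learning in a fixed game is now well understood. Individual regret has been reduced from $T^{1/4}$ (Syrgkanis et al., 2015) to polylogarithmic (Daskalakis et al., 2021) and then to a constant (Liu et al., 2026; Soleymani and Piliouras, 2026). For games that change with a state of nature, Capitaine et al. (2025) introduced *prediction-aware learning*, where each agent acts on a private forecast of the state. They asked how forecast quality affects welfare and convergence to equilibrium. With $m$ states and $L$ errors, they obtain regret of order $(L+m)^{3/4}T^{1/4}$. In smooth games, they also obtain an average social cost within $O((L+m)/T)$ of the price-of-anarchy bound.

Their regret bound cannot fall below order $L$, because its benchmark knows the true state. Against a finite class of policies that use only the agent's own information, regret $\widetilde O(\sqrt T)$ is always attainable. However, attaining it has a social cost.

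Agents who always follow a good equilibrium of the predicted game lose welfare in only $L$ rounds, but may have regret of order $L$. To lower its regret, an agent must back out when its private information suggests that the forecast is wrong. Its partners must then back out when they suspect this, and so on. This leads to the following question:

> If agents must keep their regret below $R$, how many rounds of coordination can $L$ prediction errors destroy?

**Contributions.** Up to subpolynomial factors, the answer for $\sqrt T\ll R\ll L$ is
$$\min\{T,\;L\,(L/R)^{\alpha^\star}\}.$$

- We give an uncoupled algorithm that attains this bound for any strict correlated equilibrium of any finite game (Theorem 1). The exponent depends on a table of the agents' incentives to deviate. The regret guarantee holds surely, even against arbitrary opponents.
- For every table, we prove a matching lower bound in the binary-action games with those incentives (Theorem 2). It applies to agents who know the game and the law of the environment, share randomness, and communicate freely between rounds.
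- We compute the exponent for weakest-link incentives (Theorem 3). This gives the optimal exponent over all $\mathbf p$-dominant equilibria. We also show that deterministic dynamics can have no finite exponent, while one public bit per round gives exponent zero (Propositions 2 and 3). The latter addresses the question of Capitaine et al. about collaborative inference.
- In every finite game, we show that decentralized learners facing an adversarial sequence can match the worst-case social cost of the best equilibrium under a known prior (Theorem 4).

**Additional related works.** The spread of small doubts through higher-order beliefs goes back to Rubinstein (1989) and Carlsson and van Damme (1993). Kajii and Morris (1997) proved that a $\mathbf p$-dominant equilibrium resists it when $\sum_jp_j<1$. Oyama and Takahashi (2020) and Morris et al. (2024) treat binary-action supermodular games, and Ui (2001) and Pram (2019) treat potential games. These works study exact equilibria under a common prior. This corresponds to $R=0$, where the value of a positive exponent is invisible.

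On the learning side, Steiner and Stewart (2008) exhibit contagion under similarity-based learning, and Balcan et al. (2009) study perturbed best-response dynamics. Hartline et al. (2015) bound the price of anarchy of learning in Bayesian games. Tsuchiya et al. (2025) bound regret under corruption, and Shah and Marden (2026) study how one deviant agent affects efficient learning. To our knowledge, the trade-off above is new.

Our algorithm combines the Prod update (Cesa-Bianchi et al., 2007) with the stationary distributions of Hart and Schmeidler (1989) and Blum and Mansour (2007). The view of deviations as bets comes from Nau and McCardle (1990), and exponentially growing multipliers are used in constrained online optimization by Sinha and Vaze (2024). Our minimax arguments treat multipliers as signals, in the spirit of dual reduction (Myerson, 1997; Brooks and Du, 2024).

**Organization.** Section 2 sets up the model. Section 3 gives the algorithm and the results. All proofs are in the appendices.

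**Example 1.** Two firms either *stay* with a joint standard or *leave* it. Leaving costs $1-\theta$. In the normal state, staying costs $0$ if the other firm stays and $1$ otherwise. In a shock, staying costs $1$. Both firms always predict the normal state, and each also sees a private risk score.

For $\theta=2\sqrt2-2$ we will find $\alpha^\star=1$, so $L$ shocks destroy about $L^2/R$ rounds. Under a regret guarantee of $\widetilde O(\sqrt T)$, the firms can remain efficient on average with the following numbers of errors.

| Dynamics | Errors tolerated |
|---|---|
| Deterministic | at most $\widetilde O(T^{1/2})$ |
| Shared random seed | $T^{3/4+o(1)}$, and no more |
| Shared seed and one public bit per round | any $o(T)$ |

## 2 Model.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\Delta_K$ for the simplex on $[K]$, and $w[k]$ for a coordinate of $w$. Functions of action profiles are extended to distributions by taking expectations.

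**Setting.** There are $J\ge2$ agents with $K$ actions each, a finite set of states $\mathcal Z$, and costs $c^j(\mathbf a,z)\in[0,1]$. Each round $t\in[T]$ has a hidden state $Z_t$ and proceeds as follows.

1. Agent $j$ privately observes a covariate $X^j_t\in\mathcal X^j$, which includes its prediction $\hat Z^j_t\in\mathcal Z$. All agents observe a fresh random seed.
2. Agent $j$ plays $w^j_t\in\Delta_K$ and observes $\ell^j_t=(c^j(k,\mathbf w^{-j}_t,Z_t))_{k\in[K]}$.

The spaces $\mathcal X^j$ are arbitrary. So is the sequence of states and covariates, provided it is independent of the agents' randomness. A round is *correct* if $\hat Z^j_t=Z_t$ for all $j$, and $L_T$ counts the other rounds.

In lower bounds, *dynamics* are any rules by which $w^j_t$ depends on $X^j_t$, on the entire past of all agents, and on shared randomness.

**Regret.** Agent $j$ has a nonempty class $\mathcal F^j$ of at most $N$ deviations $f:[K]\times\mathcal X^j\to[K]$. Its swap regret is
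$$R^j_T=\max_{f\in\mathcal F^j}\sum_{t\le T}r^j_t(f),\qquad r^j_t(f)=\sum_kw^j_t[k]\big(\ell^j_t[k]-\ell^j_t[f(k,X^j_t)]\big).$$
Thus empirical play satisfies the correlated equilibrium constraints indexed by $\mathcal F^j$ up to $R^j_T/T$. Deviations see the agent's covariate and action. They see neither the true state nor the algorithm's seed.

**Equilibrium.** A *convention* assigns to each state $z$ a distribution $\mu_z$ on $[K]^J$, with marginals $\mu^j_z$. The seed includes draws $\xi_t(z)\sim\mu_z$, and agent $j$ is advised to play $a^j_t=\xi_t(\hat Z^j_t)[j]$. The next definition bounds the temptation to ignore this advice when a set $S$ of other agents ignores theirs.

**Definition 1.** A *table* $d$ consists of functions $d^j$ from subsets of $[J]\setminus\{j\}$ to $[-1,1]$, nondecreasing under inclusion, with $d^j(\emptyset)<0$. It *bounds* the convention if there are weights $\lambda^j_z(k,l)>0$ such that
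$$\mathbb E_{\xi\sim\mu_z}\Big[\mathbf 1\{\xi[j]=k\}\big(c^j(k,\tilde\xi^{-j},z)-c^j(l,\tilde\xi^{-j},z)\big)\Big]\le\mu^j_z[k]\,\lambda^j_z(k,l)\,d^j(S).\tag{1}$$
This must hold for all $z$, $j$, $k\ne l$ and $S\not\ni j$, and for every $\tilde\xi$ obtained from $\xi$ by replacing the coordinates in $S$ with fixed actions.

A bounding table exists exactly when each $\mu_z$ is a strict correlated equilibrium, meaning that each advised action is the unique best response given the advice.

**Social welfare.** The *damage* is the amount of play that departs from the advice:
$$D_T=\sum_{t\le T}y_t,\qquad y_t=1-\prod_jw^j_t[a^j_t].$$
For the normalized social cost $C=J^{-1}\sum_jc^j$, we have
$$\mathbb E\sum_tC(\mathbf w_t,Z_t)\le\mathbb E\Big[\sum_tC(\mu_{Z_t},Z_t)+L_T+D_T\Big].$$
A bound on damage therefore compares welfare with that of any strict correlated equilibrium we choose, without a smoothness assumption. Conversely, in Example 1 the total social cost is at least $(1-\theta)(D_T-L_T)$.

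## 3 Prediction-aware learning under a regret budget.

**Algorithm.** Each agent keeps a fictitious account for each deviation, and bets a fraction $\eta$ of it on that deviation being profitable. Keeping total wealth bounded gives low regret. The agent is otherwise free to choose its play, which it does through a *response rule*.

> **Algorithm 1** (agent $j$, step size $\eta\le1/2$).
>
> Set $W^j_0(f)=1/|\mathcal F^j|$, and write $W^j_t=\sum_fW^j_t(f)$. For each $t\in[T]$:
>
> 1. Form the matrix $Q^j_t$ with zero row sums and, for $l\ne k$,
> $$Q^j_t[k,l]=\eta\sum_fW^j_{t-1}(f)\,\mathbf 1\{f(k,X^j_t)=l\}.$$
> 2. Find a stationary distribution $\pi^j_t\in\Delta_K$, so that $\pi^{j\top}_tQ^j_t=0$.
> 3. If $W^j_{t-1}\ge T$, play $\pi^j_t$. Otherwise apply the response rule.
> 4. Update $W^j_t(f)=W^j_{t-1}(f)\,(1+\eta\,r^j_t(f))$.

**Proposition 1.** *For any response rule, sequence and opponents, surely*
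$$R^j_T\le\frac{\ln(2NT)}{\eta}+\eta T.$$
*If every $\mu_z$ is a pure Nash equilibrium, the term $\eta T$ can be replaced by $2\eta(L_T+D_T)$.*

Hence any budget $R$ with $2\sqrt{T\ln(2NT)}\le R\le T$ is met by taking $\eta=2\ln(2NT)/R$.

**Gates.** An agent's *stake* is its weighted bet against the advice:
$$b^j_t=\sum_k\mu^j_z[k]\sum_{l\ne k}\lambda^j_z(k,l)\,Q^j_t[k,l],\qquad z=\hat Z^j_t.$$
An agent with a large stake must rarely follow the advice, since an error would make its wealth jump. Yet its bets can be made to lose by having everyone follow the advice in the same round. A gate uses the seed to balance these two needs.

For jointly distributed random measurable maps $s^j:[0,\infty)\to\{0,1\}$ and a vector of stakes $\mathbf b$, write
$$S=\{i:s^i(b^i)=0\},\qquad\Pi(\mathbf b)=\mathbb P(S\ne\emptyset),\qquad G(\mathbf b)=\mathbb E\sum_{j\notin S}b^jd^j(S).$$

**Definition 2.** The tuple $(s^j)_j$ is a *gate of order $\alpha\ge0$* for $d$ if there are constants $v_j>0$ such that
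$$\Pi(\mathbf b)+G(\mathbf b)\le0\ \text{ for all }\mathbf b,\qquad\mathbb P(s^j(b)=1)\le(v_j/b)^{1/(1+\alpha)}\ \text{ for all }j\text{ and }b>0.\tag{2}$$
The *critical exponent* $\alpha^\star(d)$ is the infimum of the orders of gates for $d$.

Gates of every order $\alpha>\alpha^\star(d)$ exist, and Theorem 3 shows that $\alpha^\star(d)$ is finite. In the *gate rule*, the seed includes a copy $s_t$ of the gate, independent of $\xi_t$. Agent $j$ plays $a^j_t$ if $s^j_t(b^j_t)=1$, and plays $\pi^j_t$ otherwise. Once the convention and gate are fixed, it needs no access to other agents' costs, covariates or actions, or to the number of errors.

**Theorem 1.** *Let $d$ bound the convention, with smallest weight $\lambda_{\min}$. Suppose all agents run Algorithm 1 with a gate of order $\alpha$, and let $v=\sum_jv_j/\lambda_{\min}$. On every sequence with $L_T\le L$,*
$$\mathbb E\,D_T\le(1+\alpha)(J+L)+v\,L\,(\eta L)^\alpha.$$

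With regret budget $R$, the last term is $vL\,(2L\ln(2NT)/R)^\alpha$. For a pure convention and a bounded number of errors, $\eta=1/2$ gives bounded expected damage and expected swap regret $O(\ln(NT))$.

**Lower bound.** A *binary game with table $d$* has the actions *stay* and *leave*, and two states.

- In the normal state $z_0$, agent $j$ saves exactly $d^j(S)$ by leaving when the set of other leavers is $S$.
- In the shock state $z_1$, leaving is strictly dominant.

The normal state thus ranges over all binary-action games with strategic complementarities in which "all stay" is a strict equilibrium. The convention is to stay in $z_0$ and leave in $z_1$. It is bounded by $d$, using unit weights in $z_0$ and small weights in $z_1$.

A covariate consists of the prediction $z_0$ and a private score in $\{0,\dots,T\}$. The class $\mathcal F^j$ consists of $f_1,\dots,f_T$, where $f_n$ replaces *stay* by *leave* when the score is at least $n$.

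**Theorem 2.** *Fix a binary game with table $d$, and let $\alpha=0$ or $0<\alpha<\alpha^\star(d)$. There are $c_0,C_0>0$ with the following property. For all $R\ge1$ and integers $L,T$ with $C_0R\le L\le T$, there is a random sequence with $L_T\le L$ on which all dynamics with $\max_j\mathbb E R^j_T\le R$ satisfy*
$$\mathbb E\,D_T\ge c_0\min\{T,\;L\,(L/R)^\alpha\}.$$

The main step is Lemma 2. It shows that a rule which beats the exponent on one bounded range of stakes can be repeated across all scales, producing a gate of order below $\alpha^\star(d)$. Since no such gate exists, the minimax theorem supplies a hard environment at every scale.

Let $D^\star(T,L,R)$ be the smallest worst-case expected damage over sequences with $L_T\le L$, among dynamics whose expected regret is always at most $R$. Theorems 1 and 2 give our main result.

**Corollary 1.** *Fix a binary game with table $d$ and exponents $1/2\le r<x\le1$. Let $L=\lfloor T^x\rfloor$ and $R=T^{r+o(1)}\ge2\sqrt{T\ln(2T^2)}$. Then*
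$$D^\star(T,L,R)=T^{\min\{1,\;x+\alpha^\star(d)(x-r)\}+o(1)}.$$

For $r=1/2$, this exponent reaches $1$ at $x=(2+\alpha^\star)/(2+2\alpha^\star)$.

**Computing the exponent.** For $\boldsymbol\theta\in(0,1)^J$, the *weakest-link table* is given by $d^j(\emptyset)=\theta_j-1$ and $d^j(S)=\theta_j$ for $S\neq\emptyset$. With $0^0=1$, define
$$h_j(\alpha)=\max_{x\in[0,1]}x^\alpha(\theta_j-x)=\frac{\alpha^\alpha\,\theta_j^{1+\alpha}}{(1+\alpha)^{1+\alpha}},\qquad\Phi(\alpha)=\sum_j\frac{h_j(\alpha)}{h_j(\alpha)+1-\theta_j}.$$
The function $\Phi$ is continuous and decreases strictly from $\sum_j\theta_j$ to $0$.

**Theorem 3.** *The weakest-link table has $\alpha^\star=\min\{\alpha\ge0:\Phi(\alpha)\le1\}$. Whenever $\Phi(\alpha)<1$, a gate of order $\alpha$ is*
$$s^j(b)=\mathbf 1\{b\,U^{1+\alpha}\le v_j\},\qquad v_j=\frac1{(1-\Phi(\alpha))(h_j(\alpha)+1-\theta_j)},$$
*where $U$ is uniform on $[0,1]$ and common to all agents. Moreover, $\alpha^\star(d)<\infty$ for every table $d$.*

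A strict Nash equilibrium is *$\boldsymbol\theta$-dominant* if each agent's action is a best response whenever the others jointly play theirs with probability at least $\theta_j$. The weakest-link table bounds such an equilibrium: take as weight the equilibrium loss from the deviation, divided by $1-\theta_j$. Theorems 1 to 3 therefore give the optimal exponent over all $\boldsymbol\theta$-dominant equilibria of finite games.

This exponent vanishes exactly when $\sum_j\theta_j\le1$, which is the boundary found by Kajii and Morris (1997). For a common $\theta>1/J$, it is the solution of
$$(J-1)\,\frac{\alpha^\alpha\,\theta^{1+\alpha}}{(1+\alpha)^{1+\alpha}}=1-\theta.$$
It equals $1$ in Example 1, and grows like $\ln J/\ln(1/\theta)$ with the number of agents.

**Randomization and collaboration.** Without randomization, no finite exponent is possible in general, even when the scores are public.

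**Proposition 2.** *In Example 1, suppose the mixed strategies are deterministic functions of the observations and the regrets are always at most $R$. For every integer $L>2R/\theta^2$, some sequence with $L_T\le L$ has $D_T\ge(1-\theta^2)(T-L)$.*

In the other direction, very little collaboration removes the amplification of errors. Suppose each agent may raise an alarm before play, and everyone learns whether an alarm was raised. We treat alarms as part of the protocol, but let the choice of deviation depend on this bit.

**Proposition 3.** *Suppose (1) holds for $S=\emptyset$ with unit weights and $d^j(\emptyset)=-\delta$. With the alarm bit, the agents can ensure*
$$R^j_T\le2\Big(\frac{\ln(2NT)}\eta+\eta T\Big)\quad\text{and}\quad\mathbb E D_T\le J+\Big(1+\frac J\delta\Big)\mathbb E L_T.$$

Potential games, which include unweighted congestion games, need no alarm if the convention minimizes the potential. The rule below is a continuous-time version of the expected fixed points of Zhang et al. (2024), run on a common clock.

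**Proposition 4.** *Suppose each state has an exact potential, and the convention is a profile whose potential is at least $\gamma>0$ below that of every other profile. Let the seed include an exponential variable $u_t$ of mean $\gamma$, and let the response of agent $j$ be row $a^j_t$ of $\exp(u_tQ^j_t)$. Then $\mathbb ED_T\le J+(1+J/\gamma)\,\mathbb EL_T$.*

**Optimal welfare in every game.** We now drop the convention and consider a fixed error rate.

An *environment* $P$ is a finitely supported law of a state and covariates. Its error rate is $\operatorname{err}(P)=P(\exists j:\hat Z^j\ne Z)$. A *plan* is a random profile of maps from covariates to actions, drawn independently of the state and covariates. It is *$\rho$-stable* if no deviation $f(k,x)$ lowers any agent's expected cost by more than $\rho$. The $0$-stable plans are the agent-normal-form correlated equilibria (Forges, 1993), and they include all Bayes–Nash equilibria.

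Let $\operatorname{OPT}(P,\rho)$ be the least expected social cost of a $\rho$-stable plan, and set
$$V(\varepsilon,\rho)=\sup\{\operatorname{OPT}(P,\rho):\operatorname{err}(P)\le\varepsilon\}.$$

**Theorem 4.** *Fix any finite game and $\varepsilon\in[0,1]$.*

*(a) For all $T$ and $\eta\le1/2$, Algorithm 1 has a response rule, independent of the spaces $\mathcal X^j$ and classes $\mathcal F^j$, such that every sequence with $\mathbb EL_T\le\varepsilon T$ satisfies*
$$\frac1T\,\mathbb E\sum_tC(\mathbf w_t,Z_t)\le\inf_{\rho\ge0}\{V(\varepsilon,\rho)+J\eta T\rho\}+\frac{2J}T\le V(\varepsilon,0)+\frac{2J}T.$$

*(b) On i.i.d. draws from $P$, dynamics with expected regret at most $\rho T$ against each deviation have expected average social cost at least $\operatorname{OPT}(P,\rho)$. Consequently, dynamics with regret $o(T)$ in every environment cannot guarantee a long-run cost below $V(\varepsilon,0)$ at error rate $\varepsilon$.*

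The rule in (a) is computed in advance from all the cost functions, by a large finite linear program. It uses no communication during play and retains the regret bound of Proposition 1.

## 4 Conclusion

Prediction quality, convergence to equilibrium and welfare are linked by a power law. Reducing regret by a given factor below the number of errors multiplies the damage by that factor raised to the power $\alpha^\star$. The exponent is exact in every binary-action game with strategic complementarities, and hence in the worst case over games with a given table.

For a particular game outside this class, $\alpha^\star(d)$ is only an upper bound, and Theorem 4 describes the optimum variationally. Whether every finite game has its own exact exponent remains open, as does the design of alarms that strategic agents would raise truthfully.

## A Notations.

The change in agent $j$'s wealth in round $t$ is
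$$g^j_t=W^j_t-W^j_{t-1}=\sum_kw^j_t[k]\sum_{l\ne k}Q^j_t[k,l]\big(\ell^j_t[k]-\ell^j_t[l]\big)=-w^{j\top}_tQ^j_t\ell^j_t.\tag{3}$$
It vanishes whenever $w^j_t=\pi^j_t$. We write $W_t=\sum_jW^j_t$ and $g_t=\sum_jg^j_t$.

Let $\tau$ be the first $t\ge0$ with $\max_jW^j_t\ge T$, or $T$ if there is none. The event $\{t\le\tau\}$ is determined before round $t$, and on it all agents use the response rule. We write $\mathbb E_t$ for expectation given the sequence and the seeds before round $t$. Given $\alpha$, we set $\beta=\alpha/(1+\alpha)$.

## B Technical lemmas.

**Lemma 1.** *For any response rule and any $x_1,\dots,x_T\in[0,1]$,*
$$\sum_{t\le T}x_t\le\sum_{t\le\tau}x_t+W_\tau=J+\sum_{t\le\tau}(x_t+g_t).$$

*Proof.* Wealth is positive, $W_0=J$, and $W_\tau\ge T$ whenever $\tau<T$. ∎

**Lemma 2.** *Let $d$ be a table with $d^j(\emptyset)\le-\delta<0$ for all $j$, and let $A=J+1+4(J+3)/\delta$. Let $\alpha>0$, and let $B$ be an integer with $\kappa:=\delta B^\beta/(12J)\ge1$. Suppose that random maps $s^j:\{0,\dots,B\}\to\{0,1\}$ satisfy*
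$$A\,\Pi(\mathbf b)+G(\mathbf b)\le1,\qquad b^j\,\mathbb P(s^j(b^j)=1)\le\kappa\tag{4}$$
*for all $\mathbf b\in\{0,\dots,B\}^J$ and all $j$. Then $d$ has a gate of order $\alpha$.*

*Proof.* Reset $s^j(0)=1$ for every $j$. This only shrinks $S$, and agents with zero stake contribute no term to $G$. Since $d$ is monotone, (4) still holds.

Splitting on whether $S$ is empty gives, for each $j$,
$$\mathbb E[\mathbf 1\{j\notin S\}d^j(S)]\le-\delta(1-\Pi)+\Pi\le\min\{\Pi,\;2\Pi-\delta\}.\tag{5}$$

*Step 1: strict slack.* We claim that every integer vector $\mathbf b\ne0$ satisfies
$$(J+1)\Pi(\mathbf b)+G(\mathbf b)\le-\delta/2.\tag{6}$$
If $\Pi\ge\delta/(2J+6)$, then $(A-J-1)\Pi\ge2$, so (4) bounds the left side by $-1\le-\delta/2$. Otherwise $2\Pi-\delta<0$. Since $\sum_jb^j\ge1$, (5) then gives $G\le2\Pi-\delta$, and the left side is at most $(J+3)\Pi-\delta\le-\delta/2$.

*Step 2: real stakes.* Redefine $s^j(b)$ as $s^j(\lfloor b\rfloor)$ for real $b<B$, and as $0$ for $b\ge B$. On $[0,B)^J$, (5) gives $G(\mathbf b)\le G(\lfloor\mathbf b\rfloor)+J\Pi(\mathbf b)$. Together with (6) and $\Pi(0)=G(0)=0$, this yields
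$$\Pi(\mathbf b)+G(\mathbf b)\le-\tfrac\delta2\,\mathbf 1\{\max_jb^j\ge1\}\qquad\text{on }[0,B)^J.\tag{7}$$
On all of $[0,\infty)^J$, the second condition in (4) yields
$$\Pi(\mathbf b)+G(\mathbf b)\le1+J(\kappa+1)\le3J\kappa.\tag{8}$$

*Step 3: mixing over scales.* Let $q=B^{\beta-1}<1$. Draw $I$ independently of $s$, with $\mathbb P(I=i)=(1-q)q^i$ for $i\ge0$, and set $\tilde s^j(b)=s^j(b/B^I)$. Then
$$\tilde\Pi(\mathbf b)+\tilde G(\mathbf b)=(1-q)\sum_{i\ge0}q^i\big[\Pi(\mathbf b/B^i)+B^iG(\mathbf b/B^i)\big]\le(1-q)\sum_{i\ge0}B^{\beta i}\,(\Pi+G)(\mathbf b/B^i).$$
Let $n\ge0$ be the least integer with $\max_jb^j<B^{n+1}$. By (7), all terms with $i\ge n$ are nonpositive, which settles the case $n=0$.

If $n\ge1$, then $\max_jb^j/B^n\ge1$, so term $n$ is at most $-\frac\delta2B^{\beta n}$. By (8) and $B^\beta\ge2$, the terms with $i<n$ sum to at most
$$6J\kappa B^{\beta(n-1)}=\tfrac\delta2B^{\beta n}.$$
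Hence $\tilde\Pi+\tilde G\le0$ everywhere.

Finally, $\tilde s^j(b)=1$ requires $B^I>b/B$. Since $\mathbb P(I\ge i)=(B^i)^{-(1-\beta)}$, this event has probability at most $(B/b)^{1-\beta}$. Thus (2) holds with $v_j=B$. ∎

## C Proofs.

**Proof of Proposition 1.** Wealth grows by a factor of at most $3/2$ per round. By (3), it stays constant once it reaches $T$. Hence $W^j_T\le2T$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we get for every $f$
$$\eta\sum_tr^j_t(f)-\eta^2\sum_tr^j_t(f)^2\le\ln\frac{W^j_T(f)}{W^j_0(f)}\le\ln(2NT).$$
The first claim follows from $|r^j_t(f)|\le1$.

For the second claim, we may assume $\sum_tr^j_t(f)>0$, so that $\sum_tr^j_t(f)^2\le2\sum_t[r^j_t(f)]_+$. In a correct round no deviation gains at the advised profile, so $r^j_t(f)\le y_t$. Therefore $\sum_t[r^j_t(f)]_+\le L_T+D_T$. ∎

**Proof of Theorem 1.** Fix the sequence and a round $t\le\tau$.

Suppose the round is correct, and condition on the past and on $s_t$. Agents in $S$ have $g^j_t=0$, and their strategies do not depend on $\xi_t$. By (1) and (3), an agent $j\notin S$ therefore has expected gain at most $b^j_td^j(S)$. Also $y_t\le\mathbf 1\{S\ne\emptyset\}$. Averaging over $s_t$ gives
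$$\mathbb E_t[y_t+g_t]\le\Pi(\mathbf b_t)+G(\mathbf b_t)\le0.$$

Now suppose the round is not correct. Let $\bar b^j$ be the stake computed with unit weights. Then $\bar b^j\le\eta W^j_{t-1}$ and $b^j_t\ge\lambda_{\min}\bar b^j$. By (2) and (3),
$$\mathbb E_tg^j_t\le\bar b^j\,\mathbb P(s^j(b^j_t)=1)\le(v_j/\lambda_{\min})^{1-\beta}(\eta W^j_{t-1})^\beta.$$
Hölder's inequality gives $\mathbb E_t[y_t+g_t]\le1+v^{1-\beta}(\eta W_{t-1})^\beta$.

Define the finite quantity
$$\Gamma=\max_{0\le n\le T}\mathbb E\Big[\sum_{t\le n\wedge\tau}y_t+W_{n\wedge\tau}\Big].$$
Jensen's inequality gives $\mathbb E[\mathbf 1\{t\le\tau\}W_{t-1}^\beta]\le\Gamma^\beta$. Summing the one-round bounds, we obtain
$$\Gamma\le J+L+Lv^{1-\beta}(\eta\Gamma)^\beta=J+L+\Gamma^\beta\big[vL(\eta L)^\alpha\big]^{1-\beta}.$$
By the weighted AM–GM inequality, the last term is at most $\beta\Gamma+(1-\beta)vL(\eta L)^\alpha$. Rearranging gives $\Gamma\le(1+\alpha)(J+L)+vL(\eta L)^\alpha$. Lemma 1 gives $\mathbb ED_T\le\Gamma$. ∎

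**Proof of Theorem 2.** Let $\Delta^j(S,z)$ be agent $j$'s saving from leaving, so that $\Delta^j(S,z_0)=d^j(S)$. Choose $\delta>0$ with $d^j(\emptyset)\le-\delta$ and $\Delta^j(S,z_1)\ge\delta$ for all $j$ and $S$.

For $\alpha=0$, use $L$ shocks with all scores equal to $1$, followed by normal rounds with all scores equal to $0$. Then $R^1_T\ge\delta(L-D_T)$, so $\mathbb ED_T\ge L/2$ once $L\ge2R/\delta$.

Now let $0<\alpha<\alpha^\star(d)$. Take $A$ and $\kappa$ from Lemma 2, with
$$B=\left\lfloor\min\Big\{\frac T{2JR},\;\Big(\frac{\delta^2L}{24J^2R}\Big)^{1+\alpha}\Big\}\right\rfloor.$$
For $C_0$ large enough we have $\delta\kappa\ge1$. By the choice of $B$,
$$B\le T\qquad\text{and}\qquad\min\{T,\delta\kappa L\}\ge2JBR.\tag{9}$$

*A hard distribution.* Consider a finite zero-sum game. The minimizer chooses maps $s^j:\{0,\dots,B\}\to\{0,1\}$, where $1$ means *stay*. The maximizer chooses a state $z$ and scores $\mathbf b\in\{0,\dots,B\}^J$. The payoff is
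$$A\,\mathbf 1\{S\ne\emptyset\}+\sum_{j\notin S}b^j\Delta^j(S,z)-e(z),\qquad e(z_0)=1,\quad e(z_1)=\delta\kappa.$$
Suppose its value were at most $0$. An optimal mixed strategy of the minimizer would then satisfy both conditions in (4): the first by taking $z=z_0$, and the second by taking $z=z_1$. Lemma 2 would give a gate of order $\alpha<\alpha^\star(d)$, a contradiction. By the minimax theorem, some law $P$ of $(z,\mathbf b)$ therefore has positive expected payoff against every $s$.

*The sequence.* Draw the state and scores independently from $P$ in each round, up to and including the round of the $L$-th shock. Let $\nu$ be that round, or $T$ if it does not occur. After $\nu$, use the normal state and zero scores. Then $L_T\le L$.

Fix $t\le\nu$, and condition on the past and on all the agents' randomness. Each agent's mixed action is then a function of its own score. Sampling an action independently for every agent and score gives a mixed strategy of the minimizer, independent of the fresh draw from $P$.

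Given the draw, the probability that $S\ne\emptyset$ under this strategy is $y_t$. An agent with score $b^j$ is affected by exactly $b^j$ of the deviations $f_1,\dots,f_B$, so its term in the payoff has expectation $\sum_{n\le B}r^j_t(f_n)$. Hence
$$A\,y_t+\sum_j\sum_{n\le B}r^j_t(f_n)-e(Z_t)$$
has nonnegative conditional expectation.

The event $\{t\le\nu\}$ is determined by the past, and $r^j_t(f_n)=0$ for $t>\nu$. Summing over rounds gives
$$A\,\mathbb ED_T+JBR\ge\mathbb E\sum_{t\le\nu}e(Z_t)\ge\min\{T,\delta\kappa L\}.$$
The last step uses $e\ge1$, and the fact that either $\nu=T$ or there were $L$ shocks. By (9), $\mathbb ED_T\ge JBR/A$. This is at least a constant times $\min\{T,L(L/R)^\alpha\}$. ∎

**Proof of Corollary 1.** For the upper bound, apply Proposition 1 and Theorem 1 with $N=T$, $\eta=2\ln(2T^2)/R$ and any $\alpha>\alpha^\star(d)$, and use $D_T\le T$. For the lower bound, $L/R\to\infty$, so Theorem 2 applies. Let $T\to\infty$ and then let $\alpha$ tend to $\alpha^\star(d)$. If $\alpha^\star(d)=0$, use $\alpha=0$ in the lower bound. ∎

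**Proof of Theorem 3.** For the weakest-link table,
$$G(\mathbf b)=\sum_jb^j\big(\theta_j\,\mathbb P(s^j(b^j)=1)-\mathbb P(S=\emptyset)\big).\tag{10}$$

*The explicit gate.* Assume $\Phi(\alpha)<1$. The second condition in (2) is immediate. For the first, put $p_j=\min\{1,(v_j/b^j)^{1/(1+\alpha)}\}$ and let $p=p_i=\min_jp_j$. Then $\mathbb P(S=\emptyset)=p$. If $p=1$, we have $\Pi=0$ and $G\le0$.

If $p<1$, then $b^i=v_ip^{-1-\alpha}$, so term $i$ of (10) equals $-v_i(1-\theta_i)p^{-\alpha}$. For $j\ne i$ we have $b^j\le v_jp_j^{-1-\alpha}$, so term $j$ is at most
$$v_jp^{-\alpha}(p/p_j)^\alpha\,[\theta_j-p/p_j]_+\le v_jh_jp^{-\alpha}.$$
Therefore
$$G\le p^{-\alpha}\Big(\sum_jv_jh_j-v_i(h_i+1-\theta_i)\Big)=p^{-\alpha}\,\frac{\Phi-1}{1-\Phi}\le-1\le-\Pi.$$

*No better gate exists.* Take any gate of order $\alpha$, and any $\alpha'>\alpha$. We show that $\Phi(\alpha')\le1$. Define the smoothed probabilities
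$$q_j(b)=\int_1^2\mathbb P(s^j(ub)=1)\,du.$$
Divide the inequality $G(u\mathbf b)\le0$ by $u$ and integrate over $u\in[1,2]$. The probability that $S=\emptyset$ is at most each marginal probability, so (10) gives
$$\sum_jb^j\big(\theta_jq_j(b^j)-\min_iq_i(b^i)\big)\le0.\tag{11}$$

Each $q_j$ is continuous on $(0,\infty)$ and satisfies $q_j(b)\le(v_j/b)^{1/(1+\alpha)}$. Since $\Pi(\mathbf b)\le-G(\mathbf b)\le\sum_jb^j$, we also have $q_j(0)=1$ and $q_j(b)\to1$ as $b\to0$.

For $x\in(0,1)$, let $b_j(x)$ be the largest solution of $q_j(b)=x$. This function is monotone, and $0<b_j(x)\le v_jx^{-1-\alpha}$. Put $b_j(x)=0$ for $x\ge1$.

Fix $\mathbf p\in(0,\infty)^J$ and $u>0$, and apply (11) with $b^j=b_j(up_j)$, so that $q_j(b^j)=\min\{1,up_j\}$. Only agents with $up_j<1$ contribute, and hence
$$\sum_jb_j(up_j)\big(\theta_jp_j-\min_ip_i\big)\le0.$$
Multiply by $u^{\alpha'}$ and integrate over $u>0$. With $m_j=\int_0^1b_j(x)x^{\alpha'}dx\in(0,\infty)$, we obtain
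$$\sum_jm_j\,p_j^{-1-\alpha'}\big(\theta_jp_j-\min_ip_i\big)\le0.$$

Fix $i$ and take $p_i=1$. For $j\ne i$, let $1/p_j\in(0,1)$ be the maximizer defining $h_j=h_j(\alpha')$. The inequality becomes
$$\sum_jm_jh_j\le m_i(h_i+1-\theta_i).$$
Multiplying by $h_i/(h_i+1-\theta_i)$ and summing over $i$ gives $\Phi(\alpha')\le1$. The formula for $\alpha^\star$ now follows from the continuity and strict monotonicity of $\Phi$.

*Finiteness.* A table with $d^j(\emptyset)\le-\delta$ is at most $1+\delta$ times the weakest-link table with $\theta_j=1/(1+\delta)$. If $s$ is a gate for the latter, then $b\mapsto s^j((1+\delta)b)$ is a gate of the same order for $d$. ∎

**Proof of Proposition 2.** Give both agents the score $1$, and produce a shock whenever some agent is about to stay with probability above $\theta$. After the $L$-th shock, use the normal state and zero scores. The dynamics are deterministic, so this defines a fixed sequence.

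Write $x^j$ for agent $j$'s probability of staying. In a normal round with score $1$, we have $r^j_t(f_1)=x^j(\theta-x^{3-j})\ge0$. In a shock, $r^1_t(f_1)+r^2_t(f_1)\ge\theta^2$. Since $L\theta^2>2R$, fewer than $L$ shocks occur. In every other round $y_t\ge1-\theta^2$. ∎

**Proof of Proposition 3.** Each agent keeps two sets of accounts. The first is updated only in quiet rounds, and the second only in alarm rounds. The seed includes an independent uniform $U_t\in[0,1]$.

Using its first set of accounts, agent $j$ raises an alarm if $W^j_{t-1}\ge T$ or $U_tb^j_t>1/\delta$. In a quiet round it follows the advice. In an alarm round it plays the stationary distribution of its second set. Both wealths stay below $2T$, so the proof of Proposition 1 applies to each kind of round.

Apply Lemma 1 to the first set. For $t\le\tau$, let $b=\max_jb^j_t$. The round is quiet with probability $p=\min\{1,1/(\delta b)\}$. In a correct round,
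$$\mathbb E_t[y_t+g_t]\le1-p-\delta pb\le0.$$
In any other round, this expectation is at most $1+Jpb\le1+J/\delta$. Summing over rounds proves the claim. ∎

**Proof of Proposition 4.** Normalize the potential $\Psi(\cdot,z)$ to have minimum $0$. A unilateral change moves it by at most $1$, so $\Psi\le J$.

Fix $t\le\tau$. Let $\mathbf w(u)$ be the profile played when $u_t=u$, and set $\psi(u)=\Psi(\mathbf w(u),Z_t)$. The vectors $\Psi(\cdot,\mathbf w^{-j}(u),Z_t)$ and $\ell^j_t$ differ by a constant vector, which $Q^j_t$ annihilates. By (3), $g_t=-\psi'(u_t)$. Integration by parts gives
$$\mathbb E_tg_t=\big(\psi(0)-\mathbb E_t\psi(u_t)\big)/\gamma.$$
In a correct round, $\psi(0)=0$ and $\psi(u_t)\ge\gamma y_t$, so $\mathbb E_t[y_t+g_t]\le0$. In any other round, this expectation is at most $1+J/\gamma$. Lemma 1 concludes the proof. ∎

**Proof of Theorem 4.** (a) Put $B=\eta T$. Let $\mathcal Q$ be the finite set of matrices with zero row sums whose off-diagonal entries are nonnegative multiples of $1/(KT)$, summing to at most $B$ in each row. Let $\mathcal Y=\mathcal Z\times\mathcal Q$.

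For maps $s^j:\mathcal Y\to[K]$, a state $z$ and inputs $Y^j=(\hat z^j,Q^j)$, write $k^j=s^j(Y^j)$ and define
$$F(s;z,\mathbf Y)=C(\mathbf k,z)+\sum_j\sum_{l\ne k^j}Q^j[k^j,l]\big(c^j(\mathbf k,z)-c^j(l,\mathbf k^{-j},z)\big).$$
Let $\mathcal P$ be the polytope of laws on $\mathcal Z\times\mathcal Y^J$ with error rate at most $\varepsilon$. Each $P\in\mathcal P$ is an environment with covariates $Y^j$. For every $\rho\ge0$, it therefore has a $\rho$-stable plan of cost at most $V(\varepsilon,\rho)$.

The matrix $I+Q^j/B$ is stochastic and is a function of agent $j$'s covariate, so it describes a mixture of deviations. Under the plan, agent $j$'s term in $F$ thus has expectation at most $B\rho$. By the minimax theorem, a single law $\sigma$ of $s$ satisfies
$$\max_{P\in\mathcal P}\mathbb E_{\sigma\otimes P}F\le\inf_{\rho\ge0}\{V(\varepsilon,\rho)+JB\rho\}.\tag{12}$$

The response rule draws $s_t\sim\sigma$ from the seed. Agent $j$ rounds the off-diagonal entries of $Q^j_t$ down to obtain $\tilde Q^j_t\in\mathcal Q$, and plays $s^j_t(\hat Z^j_t,\tilde Q^j_t)$. Rounding changes (3) by at most $1/T$.

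For the analysis, set $Y^j_t=(\hat Z^j_t,\tilde Q^j_t)$ for $t\le\tau$ and $Y^j_t=(\hat Z^j_t,0)$ afterwards. Then $F(s_t;Z_t,\mathbf Y_t)\ge0$ for $t>\tau$. Lemma 1 with $x_t=C(\mathbf w_t,Z_t)$ gives
$$\sum_{t\le T}C(\mathbf w_t,Z_t)\le2J+\sum_{t\le T}F(s_t;Z_t,\mathbf Y_t).$$
Each $s_t$ is independent of $(Z_t,\mathbf Y_t)$, and the average over $t$ of the laws of $(Z_t,\mathbf Y_t)$ lies in $\mathcal P$. Taking expectations and applying (12) proves (a).

(b) Choose a round uniformly at random, and draw the past and the agents' randomness. For each agent and covariate value, independently sample an action from the strategy that the agent would use. The result is a plan, since it is independent of that round's draw from $P$. Its cost and deviation gains are the expected time averages of those of the dynamics. It is therefore $\rho$-stable, and its cost is at least $\operatorname{OPT}(P,\rho)$.

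For fixed $P$ the set of plans is compact, so $\operatorname{OPT}(P,\rho)\to\operatorname{OPT}(P,0)$ as $\rho\to0$. Taking the supremum over $P$ gives the last claim. ∎
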